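\documentclass[onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\Zero}{\mathbf{0}}
\newcommand{\dlat}{\delta_{\mathrm{lat}}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}

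\title{Asymptotically Optimal Packings of Symmetric Limited-Magnitude Balls of Large Magnitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how dense a code in $\Z^n$ can be if it corrects $e$ symmetric errors of magnitude at most $s$, where $s$ is large. Guan and Wei bounded the packing density by a multiple of $1/s$ when $e<n$ and $(e+1)^2>2n$. For all fixed $1\le e\le n$, we determine the optimal density up to a factor $1+\cO(1/s)$. It is $\binom ne(2/s)^e$ when $2e\le n$, and $\binom ne A(n,2e+1-n)(2s)^{e-n}$ when $2e\ge n$, where $A(n,t)$ is the largest size of a binary code of length $n$ and minimum distance $t$. This extends Stein's theorem on crosses, the case $e=1$, to any number of errors. Lattices are asymptotically optimal when $2e\le n$, and also when $A(n,2e+1-n)$ is attained by a linear code. For infinitely many other pairs $(n,e)$, including $(11,8)$, they lose a constant factor for all large $s$. Finally, when a fixed fraction of the entries may be in error and $n\to\infty$, we determine the exponent of the optimal density up to a term that vanishes as $s\to\infty$. For fractions between $1/2$ and $3/4$, this exponent is expressed through the rate function of binary codes.
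\end{abstract}

\section{Introduction}

A flash memory stores a vector of integer charge levels, and its typical errors move some of these levels by a bounded amount \cite{CSBB,Schwartz}. In the \emph{symmetric limited-magnitude} model, up to $e$ of the $n$ entries change, each by at most $s$ in either direction. For $1\le e\le n$ and $s\ge1$, the possible errors form the ball
$$V(n,e,s)\triangleq\{\vx\in\Z^n:\|\vx\|_\infty\le s\text{ and }\wt(\vx)\le e\},$$
where $\wt$ is the Hamming weight. A code corrects these errors exactly when the balls around its codewords are disjoint. The proportion of $\Z^n$ that they cover is the \emph{packing density}. We write $\delta(n,e,s)$ for its supremum over all codes, and $\dlat(n,e,s)$ for its supremum over lattice codes.

Most work on these balls concerns tilings, which correspond to perfect codes; see \cite{WStiling,GW,Xiao} and the references there. Packings have mainly been studied for a single error \cite{Stein,HS,YCFG}. The result closest to ours is due to Stein \cite{Stein}. He found the asymptotic packing density of the cross $V(n,1,s)$ in each fixed dimension as $s\to\infty$, and showed that lattices do asymptotically as well as arbitrary packings. For several errors, the standard construction takes all integer vectors whose residues modulo some $q\ge 2s+1$ lie in a code of Hamming distance $2e+1$ \cite{CSBB,WWS}. Wei, Wang and Schwartz \cite{WWS} gave further constructions, aimed at fixed magnitudes and growing length.

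In the other direction, Guan and Wei recently applied an Elias-type argument to a distance $d_s$ adapted to the channel, and obtained the following bound.

\begin{theorem}[\cite{GW}]\label{thm:GW}
If $e<n$ and $(e+1)^2>2n$, then every packing of $\Z^n$ by $V(n,e,s)$ has density at most
$$\frac{1}{\frac{(e+1)^2}{n}-2}\cdot\frac{e(e+1)}{s(n-e)}.$$
\end{theorem}

This bound decays like $1/s$ whatever the number of errors, as does the density of Stein's crosses. It is natural to ask how $\delta(n,e,s)$ really depends on $s$. As far as we know, this has not been studied for general $e$. The answer changes form at $e=n/2$. Let $A(n,t)$ be the largest size of a binary code of length $n$ and minimum Hamming distance at least $t$, with $A(n,t)=1$ for $t>n$.

\begin{theorem}\label{thm:main}
Fix $1\le e\le n$. As $s\to\infty$,
\begin{equation}\label{eq:main}
\delta(n,e,s)=\bigl(1+\cO(1/s)\bigr)\binom ne\cdot
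\begin{cases}
(2/s)^e&\text{if }2e\le n,\\[1mm]
\dfrac{A(n,2e+1-n)}{(2s)^{n-e}}&\text{if }2e\ge n.
\end{cases}
\end{equation}
Moreover, $\delta(n,e,s)=(1+o(1))\binom ne(2/s)^e$ as $s\to\infty$, uniformly over all $n$ and $e$ with $2\le 2e\le n\le s^{1/4}$.
\end{theorem}

Thus the true order is $s^{-\min\{e,n-e\}}$. By the Singleton bound, the standard construction has at most $(2s+1)^{-\min\{2e,n\}}$ codewords per integer point. Our codes are asymptotically denser by a factor $4^e$ when $2e\le n$, and by a factor $A(n,2e+1-n)$ otherwise. Table~\ref{table:1} gives an example.

The constant in the second case is as hard to evaluate as the binary coding problem it contains. For instance, $A(4m-1,2m)=4m$ if and only if a Hadamard matrix of order $4m$ exists \cite[Ch.~2]{MS}. Knowing the constants for all pairs $(n,e)=(4m-1,3m-1)$ would therefore decide the Hadamard conjecture.

\begin{table}[h]
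\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$e$&1&2&3&4&5&6&7\\ \hline
Bound of Theorem~\ref{thm:GW}&--&--&--&$40/(9s)$&$4/s$&$56/(11s)$&$28/(3s)$\\ \hline
Leading term of $\delta(8,e,s)$&$16/s$&$112/s^2$&$448/s^3$&$1120/s^4$&$140/s^3$&$28/s^2$&$8/s$\\ \hline
\end{tabular}
\caption{The case $n=8$, using $A(8,3)=20$, $A(8,5)=4$ and $A(8,7)=2$.}
\label{table:1}
\end{table}

Stein's conclusion about lattices persists when at most half of the entries are in error, but it can fail beyond that point.

\begin{theorem}\label{thm:lattice}
Fix $1\le e\le n$.
\begin{enumerate}
\item If $2e\le n$, or if $2e>n$ and $A(n,2e+1-n)$ is attained by a linear code, then \eqref{eq:main} also holds for $\dlat(n,e,s)$.
\item Let $(n,e)=(4m-1,3m-1)$, where $4m$ is the order of a Hadamard matrix and is not a power of $2$. Then
$$\limsup_{s\to\infty}\frac{\dlat(n,e,s)}{\delta(n,e,s)}<1.$$
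\end{enumerate}
\end{theorem}

The second part applies, for example, to all orders $4m=12\cdot2^j$ with $j\ge0$.

Our last result treats the regime $e\approx an$ of \cite{GW}, in which the length tends to infinity first. Let $h$ be the binary entropy function, and put
$$E_s(a)\triangleq\limsup_{n\to\infty}\frac{\log_2\delta(n,\lfloor an\rfloor,s)}n,\qquad
R(\tau)\triangleq\limsup_{n\to\infty}\frac{\log_2A(n,\lceil\tau n\rceil)}n.$$

\begin{theorem}\label{thm:exponent}
Fix $0<a<1$. As $s\to\infty$,
$$E_s(a)=\begin{cases}
h(a)-a\log_2(s/2)+o(1)&\text{if }a\le1/2,\\
h(a)+R(2a-1)-(1-a)\log_2(2s)+o(1)&\text{if }a>1/2.
\end{cases}$$
\end{theorem}

In particular, once $s$ is large in terms of $a$, the density is exponentially small in $n$, whereas the bound of Theorem~\ref{thm:GW} tends to a positive constant. The Plotkin bound gives $R(\tau)=0$ for $\tau\ge1/2$, so the formula is explicit unless $1/2<a<3/4$.

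\section{Preliminary}

We write $[a,b]$ for the set of integers $i$ with $a\le i\le b$, and $[n]\triangleq[1,n]$. Half-open intervals are intervals of real numbers. The $i$-th entry of $\vx$ is $\vx[i]$, its support is $\supp(\vx)$, and $\ve_i$ is the $i$-th unit vector. Hamming distance is denoted by $d_H$. A code with one word satisfies every minimum distance requirement. The \emph{redundancy} of a linear code is its length minus its dimension.

Let $B_L\triangleq[-L,L]^n$. The \emph{point density} of $\cC\subseteq\Z^n$ is
$$\rho(\cC)\triangleq\limsup_{L\to\infty}\frac{|\cC\cap B_L|}{|B_L|}.$$
For a lattice of full rank, this is the reciprocal of its determinant. Let $\rho(n,e,s)$ be the supremum of $\rho(\cC)$ over all $\cC$ for which the translates $\vc+V(n,e,s)$, $\vc\in\cC$, are disjoint. Then $\delta(n,e,s)=\rho(n,e,s)|V(n,e,s)|$, where
\begin{equation}\label{eq:volume}
|V(n,e,s)|=\sum_{i=0}^e\binom ni(2s)^i=\bigl(1+\cO(1/s)\bigr)\binom ne(2s)^e.
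\end{equation}
The implied constant depends only on $n$. It is absolute when $2e\le n$, since each term is then at most $1/(2s)$ times the next.

Let $M_s(\vx,\vy)$ be the number of positions $i$ with $|\vx[i]-\vy[i]|>s$. The distance of \cite{GW}, which is a variant of one in \cite{WSrec}, can be written as
$$d_s(\vx,\vy)=\begin{cases}
d_H(\vx,\vy)+M_s(\vx,\vy)&\text{if }\|\vx-\vy\|_\infty\le2s,\\
2n+1&\text{otherwise.}
\end{cases}$$

\begin{proposition}[\cite{GW}]\label{prop:distance}
The translates of $V(n,e,s)$ by $\cC$ are disjoint if and only if any two distinct codewords of $\cC$ are at $d_s$-distance at least $2e+1$.
\end{proposition}

We also need the following standard fact. Short proofs of both statements are in the Appendix.

\begin{lemma}\label{lem:continuous}
The function $R$ is continuous on $0<\tau<1$.
\end{lemma}

\section{The Optimal Density for Large Magnitudes}

The distance $d_s$ counts a position once if the two entries differ, and once more if they are far apart. We show that, for large $s$, it behaves like the Hamming distance on words with $n$ large symbols and $n$ extra bits. There are three steps.
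\begin{enumerate}
\item \textbf{Restriction:} We bound the number of codewords in suitable boxes.
\item \textbf{Encoding:} We split each integer into three digits and impose two Hamming-metric conditions on them.
\item \textbf{Matching:} We choose the component codes so that the two bounds agree asymptotically.
\end{enumerate}

\subsection{Upper Bounds}

\begin{lemma}\label{lem:upper-large}
If $2e\ge n$, then for every $s\ge1$,
$$\rho(n,e,s)\le\frac{A(n,2e+1-n)}{(2s+1)^n}.$$
\end{lemma}
\begin{IEEEproof}
Partition $\Z^n$ into boxes $\vy+[-s,s]^n$. To a codeword $\vc$ in such a box, assign the binary word that records the positions where $\vc[i]<\vy[i]$. Two distinct codewords in the box satisfy $M_s(\vc,\vc')\ge2e+1-n\ge1$. Their binary words differ in every position counted by $M_s$. Hence the box contains at most $A(n,2e+1-n)$ codewords.
\end{IEEEproof}

When $2e\le n$, the box $[0,s]^{2e}\times\{0\}^{n-2e}$ has $d_s$-diameter $2e$. Each of its translates contains at most one codeword, so $\rho(n,e,s)\le(s+1)^{-2e}$. This is an instance of Delsarte's code--anticode principle \cite{Delsarte}. The remaining $n-2e$ coordinates force gaps between the boxes, which gives a better bound.

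\begin{lemma}\label{lem:upper-small}
If $2e\le n$, then for every $s\ge1$,
$$\frac1{\rho(n,e,s)}\ge(s+1)^{2e}+\frac{\min\{n-2e,s\}}2\,(s+1)^{2e-1}.$$
\end{lemma}
\begin{IEEEproof}
Put $k=2e$, and let $\cC$ have $d_s$-distance at least $k+1$. For $T\subseteq[n]$, let $F_T$ be the set of vectors in $[0,s]^n$ supported on $T$. We repeatedly use the fact that two codewords are equal if they differ in at most $k$ positions, and by at most $s$ in each.

For $j\in[k,n]$, put $T_j=[2,k-1]\cup\{j\}$ and $Y_j=\cC-F_{T_j}$. Since $|T_j|=k-1$, each point of $Y_j$ has a unique expression $\vc-\vu$ with $\vc\in\cC$ and $\vu\in F_{T_j}$. For $\vy\in Y_j$, let $\ell_j(\vy)$ be the least $\ell\in[1,2s]$ with $\vy+\ell\ve_1\in Y_j$, or $2s+1$ if there is none. Since $|T_j\cup\{1\}|=k$, we have $\ell_j(\vy)\ge s+1$. For fixed $j$, the segments $\{\vy+i\ve_1:0\le i<\ell_j(\vy)\}$ are pairwise disjoint. Therefore
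\begin{equation}\label{eq:segments}
\sum_{\vc\in\cC\cap B_L}\ \sum_{\vu\in F_{T_j}}\ell_j(\vc-\vu)\le|B_{L+2s}|.
\end{equation}

Fix $\vc\in\cC$, $\vw\in F_{[2,k-1]}$ and $b\in[0,s]$, and put $\vy_j=\vc-\vw-b\ve_j$. We claim that no value $\ell\le2s$ occurs twice among the numbers $\ell_j(\vy_j)$, $j\in[k,n]$. Otherwise there are $j\ne j'$ and codewords
$$\vc'\in\vy_j+\ell\ve_1+F_{T_j},\qquad\vc''\in\vy_{j'}+\ell\ve_1+F_{T_{j'}}.$$
Both lie in $\vc+\ell\ve_1-\vw-b\ve_j-b\ve_{j'}+F_{T_j\cup T_{j'}}$. As $|T_j\cup T_{j'}|=k$, they are equal. It follows that $\vc'-\vc$ is supported on $\{1\}\cup(T_j\cap T_{j'})=[1,k-1]$. Its first entry is $\ell$, and its other entries have absolute value at most $s$. Thus $0<d_s(\vc,\vc')\le k$, a contradiction.

Put $N=n-k$. By the claim, the average of $\ell_j(\vy_j)$ over $j\in[k,n]$ is at least
$$s+1+\frac1{N+1}\sum_{i=0}^N\min\{i,s\}\ge s+1+\frac{\min\{N,s\}}2,$$
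where we paired the terms $i$ and $N-i$. There are $(s+1)^{k-1}$ choices of $(\vw,b)$. Averaging \eqref{eq:segments} over $j$ now gives
$$|\cC\cap B_L|\,(s+1)^{k-1}\left(s+1+\frac{\min\{N,s\}}2\right)\le|B_{L+2s}|.$$
Divide by $|B_L|$ and let $L\to\infty$.
\end{IEEEproof}

\subsection{A Three-Digit Construction}

To approach Lemma~\ref{lem:upper-small}, one would like to use a Hamming-metric code modulo a number $P$ close to $s$, rather than $2s$. This fails because $\vc$ and $\vc+P\ve_i$ would both be codewords, at $d_s$-distance $2$. We therefore let the quotients modulo $P$ influence the residues, but only through their least significant digit. The resulting displacements are so small that a difference of $P$ remains larger than $s$. The use of different codes for different digits goes back to Leech and Sloane \cite{LS}.

\begin{lemma}\label{lem:construction}
Let $U,Q$ be positive integers with $(U-1)Q\ge s$. Suppose that
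$$\cU\subseteq[0,U-1]^n\qquad\text{and}\qquad\cW\subseteq\{0,1\}^n\times[0,Q-1]^n$$
both have minimum Hamming distance at least $2e+1$, where the words of $\cW$ have length $2n$. Then
$$\rho(n,e,s)\ge\frac{|\cU|\,|\cW|}{(2UQ)^n}.$$
\end{lemma}
\begin{IEEEproof}
Put $P=UQ$. Every $\vx\in\Z^n$ has a unique expansion
$$\vx=P\vz+Q\vu+\vv,\qquad\vz\in\Z^n,\quad\vu\in[0,U-1]^n,\quad\vv\in[0,Q-1]^n.$$
Put $\vb=\vz\bmod2$. Let $\cC$ consist of those $\vx$ for which $\vu\in\cU$ and $(\vb,\vv)\in\cW$. This set has period $2P$ in each coordinate, and has $|\cU||\cW|$ points in $[0,2P-1]^n$.

Let $\vx,\vx'\in\cC$ be distinct. We must show that $d_s(\vx,\vx')\ge2e+1$, and may assume that $\|\vx-\vx'\|_\infty\le2s$. If $\vu\ne\vu'$, then $d_H(\vx,\vx')\ge d_H(\vu,\vu')\ge2e+1$.

Suppose that $\vu=\vu'$. Since $P\ge s+Q$, every position with $\vz[i]\ne\vz'[i]$ satisfies
$$|\vx[i]-\vx'[i]|\ge P\,|\vz[i]-\vz'[i]|-(Q-1)\ge(s+1)\,|\vz[i]-\vz'[i]|.$$
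Such a position is counted by $M_s(\vx,\vx')$, and it has $|\vz[i]-\vz'[i]|=1$. Hence $\vz,\vz'$ differ in exactly the same positions as $\vb,\vb'$. In particular $(\vb,\vv)\ne(\vb',\vv')$, and
$$d_s(\vx,\vx')=d_H(\vx,\vx')+M_s(\vx,\vx')\ge d_H(\vv,\vv')+d_H(\vb,\vb')\ge2e+1.$$
\end{IEEEproof}

\begin{corollary}\label{cor:redundancy}
Let $Q$ be a prime power and let $(U-1)Q\ge s$. Suppose that there exist a $U$-ary code of length $n$ with at least $U^{n-r}$ words, and a linear code over $\F_Q$ of length $2n$ and redundancy at most $r$, both of minimum Hamming distance at least $2e+1$. Then $\rho(n,e,s)\ge(UQ)^{-r}$.
\end{corollary}
\begin{IEEEproof}
Identify $\F_Q$ with $[0,Q-1]$ by any bijection. The linear code has at most $Q^r$ cosets, so one of them meets $\{0,1\}^n\times[0,Q-1]^n$ in at least $2^nQ^{n-r}$ words. Use this intersection as $\cW$ in Lemma~\ref{lem:construction}.
\end{IEEEproof}

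\subsection{Matching the Bounds}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemmas~\ref{lem:upper-large} and~\ref{lem:upper-small}, together with \eqref{eq:volume}. It remains to choose the component codes.

\textbf{Case 1} ($2e\ge n$): Put $Q=A(n,2e+1-n)$, and let $\vb_0,\dots,\vb_{Q-1}$ form a binary code attaining this size. Take
$$U=\lceil s/Q\rceil+1,\qquad\cU=\{\Zero\},\qquad\cW=\{(\vb_j,(j,\dots,j)):j\in[0,Q-1]\}.$$
Distinct words of $\cW$ are at distance at least $(2e+1-n)+n=2e+1$. Since $UQ<s+2Q$, Lemma~\ref{lem:construction} gives
$$\rho(n,e,s)\ge\frac{Q}{(2s+4Q)^n}=\bigl(1+\cO(1/s)\bigr)\frac{Q}{(2s)^n},$$
as required.

\textbf{Case 2} ($2e\le n$): Let $Q$ be the power of $2$ with $2n\le Q<4n$. A Reed--Solomon code over $\F_Q$ has length $2n$, redundancy $2e$ and distance $2e+1$. Let $U\ge s/Q+1$ be an integer coprime to $(n-1)!$, and put
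$$\cU=\Bigl\{\vu\in[0,U-1]^n:\sum_{i=1}^ni^j\vu[i]\equiv0\pmod U\text{ for all }j\in[0,2e-1]\Bigr\}.$$
This code has at least $U^{n-2e}$ words. Any $2e$ columns of its parity-check matrix have a Vandermonde determinant that is a unit modulo $U$, so its distance is at least $2e+1$. By Corollary~\ref{cor:redundancy},
\begin{equation}\label{eq:lower}
\rho(n,e,s)\ge(UQ)^{-2e}.
\end{equation}
For fixed $n$, choose the least $U\ge s/Q+1$ with $U\equiv1\pmod{(n-1)!}$. Then $UQ=s+\cO(1)$, which proves \eqref{eq:main}.

Now allow any $n\le s^{1/4}$. Put $x=s/Q+1\ge s^{3/4}/4$, and let $U$ be the least prime that is at least $x$. For large $s$ we have $U>n$, so \eqref{eq:lower} applies. By the theorem of Baker, Harman and Pintz \cite{BHP}, $U=x+\cO(x^{0.525})$. Hence $UQ=s(1+\cO(s^{-1/3}))$ with an absolute constant. Since $2e\le s^{1/4}$, we obtain $(UQ)^{2e}=s^{2e}(1+\cO(s^{-1/12}))$. This proves the uniform statement.
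\end{IEEEproof}

Lemma~\ref{lem:upper-small} and \eqref{eq:lower} also determine the order of the next term.

\begin{corollary}
For fixed $n$ and $e$ with $2\le2e<n$, we have $1/\rho(n,e,s)=(s+1)^{2e}+\Theta(s^{2e-1})$ as $s\to\infty$.
\end{corollary}

\section{Lattice Packings}

\subsection{Cases Where Lattices Are Asymptotically Optimal}

The codes of Lemma~\ref{lem:construction} need not be lattices. In fixed dimension, their least significant digit can often be replaced by a linear perturbation of rank one.

\begin{lemma}\label{lem:perturb}
Let $\vv\in\Z^n$ have support $S$. Let $\lambda$ be a linear form with integer coefficients that vanishes on no nonzero vector of $\{0,\pm1\}^n$ supported on $S$. Suppose that $\|\lambda(\vz)\vv\|_\infty\le\kappa\|\vz\|_\infty$ for all $\vz$, and let $p\ge s+1+\kappa$ be an integer. If $\vz\in\Z^n$ is nonzero and supported on $S$, then $\vx=p\vz+\lambda(\vz)\vv$ satisfies
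$$d_s(\vx,\Zero)\ge\begin{cases}
|S|+\wt(\vz)&\text{if }\|\vz\|_\infty=1,\\
2n+1&\text{if }\|\vz\|_\infty\ge2.
\end{cases}$$
\end{lemma}
\begin{IEEEproof}
If $\|\vz\|_\infty\ge2$, then $\|\vx\|_\infty\ge(p-\kappa)\|\vz\|_\infty>2s$. If $\|\vz\|_\infty=1$, then $|\vx[i]|\ge p-\kappa>s$ on $\supp(\vz)$, and $\vx[i]=\lambda(\vz)\vv[i]\ne0$ on the rest of $S$.
\end{IEEEproof}

When $2e\le n$, we need a single lattice whose vectors have this form on every set of $2e$ coordinates.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lattice}, part 1]
Since $\dlat\le\delta$, only constructions are needed.

\textbf{Case 1} ($2e\le n$): Put $k=2e$ and $D=(n-1)!$. Let $H$ be the $k\times n$ matrix whose $i$-th column is $(1,i,\dots,i^{k-1})^T$. Any $k$ of its columns are independent. We can therefore choose $\vw\in\Z^k$, outside finitely many hyperplanes, so that $\lambda(\vz)\triangleq\vw^TH\vz$ is nonzero for every nonzero $\vz\in\{0,\pm1\}^n$ of weight at most $k$.

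For each $k$-set $S\subseteq[n]$, define a vector $\vv_S$ with support $S$ by
$$\vv_S[i]=\frac{D}{\prod_{j\in S\setminus\{i\}}(i-j)}\qquad(i\in S).$$
The denominator divides $(i-1)!\,(n-i)!$, which divides $D$. Thus $\vv_S$ is integral. For $m\in[0,k-1]$, interpolate $X^m$ on $S$ by Lagrange's formula and compare the coefficients of $X^{k-1}$. This gives
$$H\vv_S=D\vf,\qquad\text{where }\vf=(0,\dots,0,1)^T.$$
The right-hand side does not depend on $S$.

Put $\kappa=D\|\vw^TH\|_1$. Let $p$ be the least integer with $p\ge s+1+\kappa$ and $p\equiv1\pmod D$, so that $p=s+\cO(1)$. Define
$$G=pI_k+D\vf\vw^T,\qquad\Lambda=\{\vx\in\Z^n:H\vx\in G\Z^k\}.$$
For large $s$, the index of $\Lambda$ in $\Z^n$ is at most
$$\det G=p^{k-1}(p+D\vw[k])=s^k\bigl(1+\cO(1/s)\bigr).$$

It remains to show that $d_s(\vx,\Zero)\ge k+1$ for every nonzero $\vx\in\Lambda$. This is clear if $\wt(\vx)>k$, so let $\vx$ be supported on a $k$-set $S$. Write $H\vx=G\vy$ with $\vy\in\Z^k$. Let $\vz$ be the rational vector supported on $S$ with $H\vz=\vy$. Then
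$$\vx=p\vz+\lambda(\vz)\vv_S,$$
because both sides are supported on $S$ and have the same image under $H$. Since $\lambda(\vz)=\vw^T\vy$ is an integer, $p\vz$ is integral. By Cramer's rule, $\Delta\vz$ is also integral, where $\Delta=\prod_{i,j\in S,\,i<j}(j-i)$. Every prime factor of $\Delta$ divides $D$, so $\gcd(p,\Delta)=1$ and $\vz\in\Z^n$. As $\vz\ne\Zero$, Lemma~\ref{lem:perturb} gives the required distance.

\textbf{Case 2} ($2e>n$): Put $t=2e+1-n$, and take a binary linear code of length $n$, size $A(n,t)$ and distance at least $t$. Let $\Lambda_0$ be its inverse image in $\Z^n$ under reduction modulo $2$; this is Construction A of \cite{LS}. Put
$$\vv=(1,\dots,1),\qquad\lambda(\vz)=\sum_{i=1}^n2^{i-1}\vz[i],\qquad\kappa=2^n-1,\qquad p=s+2^n.$$
A vector $\vz\in\Lambda_0$ with $\|\vz\|_\infty=1$ has weight at least $t$. By Lemma~\ref{lem:perturb}, the lattice $\{p\vz+\lambda(\vz)\vv:\vz\in\Lambda_0\}$ has $d_s$-distance at least $n+t=2e+1$. Its determinant is
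$$p^{n-1}(p+\kappa)\frac{2^n}{A(n,t)}=\bigl(1+\cO(1/s)\bigr)\frac{(2s)^n}{A(n,t)}.$$
\end{IEEEproof}

\subsection{Cases Where Lattices Lose a Constant Factor}

We use Mahler's compactness theorem \cite[Ch.~V]{Cassels}: if full-rank lattices in $\R^n$ have bounded determinants, and their nonzero vectors are bounded away from $\Zero$, then along a subsequence they have bases converging to a basis of $\R^n$. We show that a limit of asymptotically optimal lattices contains an extremal binary code in every cube of side $2$. This forces the limit to be a sublattice of $\Z^n$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lattice}, part 2]
Put $K=4m$, so that $n=K-1$ and $2e+1-n=K/2$. The Hadamard matrix gives $A(n,K/2)=K$. Suppose that the assertion fails. By Theorem~\ref{thm:main}, along some sequence $s\to\infty$ there are lattice codes $\Lambda_s$ with
$$\det(s^{-1}\Lambda_s)\longrightarrow2^n/K.$$
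Since $2e+1>n$, no nonzero vector of $\Lambda_s$ lies in $[-s,s]^n$. By Mahler's theorem, we may assume that $s^{-1}\Lambda_s$ converges to a lattice $\Gamma\subset\R^n$ of determinant $2^n/K$. We derive a contradiction in four steps.

\textbf{Step 1:} \emph{Every nonzero $\vx\in\Gamma$ with $\|\vx\|_\infty<2$ has at least $K/2$ entries of absolute value at least $1$.}

Write $\vx=\lim\vx_s/s$ with $\vx_s\in\Lambda_s$. For large $s$ we have $0<\|\vx_s\|_\infty\le2s$, and hence $M_s(\vx_s,\Zero)\ge2e+1-n=K/2$. A position with $|\vx[i]|<1$ is eventually not counted by $M_s$.

\textbf{Step 2:} For $\vy\in\R^n$, put $X_\vy=\Gamma\cap(\vy+[0,2)^n)$. Assign to each $\vx\in X_\vy$ the binary word $\lfloor\vx-\vy\rfloor$, rounded entrywise. \emph{For every $\vy$, we have $|X_\vy|=K$, any two of the assigned words are at distance exactly $K/2$, and each position contains $K/2$ zeros and $K/2$ ones.}

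Let $J=|X_\vy|$, and let $\Sigma$ be the sum of the distances over all unordered pairs of assigned words. Each pair contributes at least $K/2$ by Step 1, and each position contributes at most $J^2/4$. This gives Plotkin's inequality
\begin{equation}\label{eq:plotkin}
\binom J2\frac K2\le\Sigma\le(K-1)\frac{J^2}4,
\end{equation}
which implies $J\le K$. The mean of $|X_\vy|$ over $\vy\in\R^n/\Gamma$ is $2^n/\det\Gamma=K$, so $|X_\vy|=K$ for almost every $\vy$. For any $\vy$, the set $X_\vy$ is unchanged when the entries of $\vy$ are decreased by sufficiently small amounts. Hence $|X_\vy|=K$ for every $\vy$. Both inequalities in \eqref{eq:plotkin} are then equalities, which gives the other two assertions.

\textbf{Step 3:} \emph{No $\vx\in\Gamma$ with $\|\vx\|_\infty<2$ has an entry with $0<|\vx[i]|<1$.}

Otherwise, set $\vy[i]=\max\{0,\vx[i]\}-1$, and $\vy[j]=\min\{0,\vx[j]\}$ for $j\ne i$. Then $\Zero,\vx\in X_\vy$. Their words differ in position $i$, and also in the at least $K/2$ positions given by Step 1. This contradicts Step 2.

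\textbf{Step 4:} \emph{We have $\Gamma\subseteq\Z^n$.}

Fix $\vy$ and $i$, and let $Z$ be the set of $i$-th entries of the points in $\bigcup_{\theta\in\R}X_{\vy+\theta\ve_i}$. Every interval $[\theta,\theta+1)$ contains an element of $Z$, because position $i$ contains a zero in each of the codes of Step 2. By Step 3, it contains only one. Consecutive elements of $Z$ therefore differ by exactly $1$, so $Z$ is a coset of $\Z$. Since $i$ was arbitrary, all points of $X_\vy$ are congruent modulo $\Z^n$.

By Step 2, the sets $X_\vy$ and $X_{\vy+\ve_i}$ share $K/2$ points. Starting from $\Zero\in X_\Zero$, we conclude that $X_\vy\subseteq\Z^n$ for every $\vy\in\Z^n$. These sets cover $\Gamma$.

Step 4 shows that $\det\Gamma=2^n/K$ is an integer. Thus $K$ is a power of $2$, contrary to our assumption.
\end{IEEEproof}

\section{Extension to a Linear Number of Errors}

Lemmas~\ref{lem:upper-large}, \ref{lem:upper-small} and~\ref{lem:construction} hold for every length. To let $n\to\infty$ with $s$ fixed, we only need component codes over fixed alphabets. For $a\le1/2$ we use the Tsfasman--Vl\u{a}du\c{t}--Zink bound.

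\begin{lemma}[\cite{TVZ}]\label{lem:TVZ}
Let $\ell$ be a prime, let $\gamma=1/(\ell-1)$, and let $0<\alpha<1-\gamma$. There is a sequence of linear codes over $\F_{\ell^2}$ with lengths $N\to\infty$, minimum distances at least $(\alpha-o(1))N$, and redundancies at most $(\alpha+\gamma+o(1))N$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exponent}]
Put $e=\lfloor an\rfloor$ and $\sigma_s=\limsup_{n\to\infty}n^{-1}\log_2\rho(n,e,s)$. Once $2s/(2s+1)>a$, the last term of the sum in \eqref{eq:volume} is the largest. Hence
\begin{equation}\label{eq:exponent}
E_s(a)=h(a)+a\log_2(2s)+\sigma_s.
\end{equation}

\textbf{Case 1} ($a\le1/2$): Lemma~\ref{lem:upper-small} gives $\sigma_s\le-2a\log_2s$. For the converse, let $\ell$ be the least prime such that $q=\ell^2$ satisfies $(q-1)q\ge s$. By the prime number theorem, $q^2/s\to1$ as $s\to\infty$.

Fix a large $s$, and apply Lemma~\ref{lem:TVZ} with $\alpha=a+\gamma$. For each length $N$ in the sequence, put $n=\lfloor N/2\rfloor$. When $N$ is large, the code has distance at least $2e+1$ and redundancy $r\le(2a+5\gamma)n$. Shortening neither decreases the distance nor increases the redundancy, so we obtain such codes of lengths $n$ and $2n$. Corollary~\ref{cor:redundancy}, with $U=Q=q$, yields
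$$\sigma_s\ge-(2a+5\gamma)\log_2q^2.$$
Since $\gamma=\cO(s^{-1/4})$, it follows that $\sigma_s=-2a\log_2s+o(1)$. Substituting into \eqref{eq:exponent} gives the first formula.

\textbf{Case 2} ($a>1/2$): Put $\tau=2a-1$. Since $2e+1-n\ge\tau n-1$, Lemmas~\ref{lem:upper-large} and~\ref{lem:continuous} give $\sigma_s\le R(\tau)-\log_2(2s)$.

For the converse, put $Q=\lceil\sqrt s\,\rceil$ and $\eta=2/\log_2Q$, and take $s$ so large that $\tau+\eta<1$. The number of words in $[0,Q-1]^n$ that agree with a given word in at least $\eta n$ positions is at most
$$2^nQ^{(1-\eta)n}=2^{-n}Q^n.$$
We can therefore greedily choose $2^n$ words whose pairwise distances exceed $(1-\eta)n$.

Take a largest binary code of length $n$ and distance at least $\lceil(\tau+\eta)n\rceil$, and append a different chosen word to each codeword. The resulting code $\cW$ has distance greater than $(1+\tau)n\ge2e$. Apply Lemma~\ref{lem:construction} with $\cU=\{\Zero\}$ and $U=\lceil s/Q\rceil+1$. This gives
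$$\sigma_s\ge R(\tau+\eta)-\log_2(2s+4Q).$$
As $s\to\infty$, both $\eta$ and $Q/s$ tend to $0$. By Lemma~\ref{lem:continuous}, $\sigma_s=R(\tau)-\log_2(2s)+o(1)$, and \eqref{eq:exponent} gives the second formula.
\end{IEEEproof}

\section{Conclusion}

For fixed length and large magnitude, the packing problem for symmetric limited-magnitude balls splits at $e=n/2$. Up to this point, a box of side $s+1$ gives the correct asymptotic bound, and lattices attain it. Beyond it, finding the leading constant is equivalent to finding $A(n,2e+1-n)$, and lattices can be strictly worse than general codes.

Two questions remain. First, for fixed $e$, the formula $\delta(n,e,s)\sim\binom ne(2/s)^e$ holds when $2e\le n\le s^{1/4}$, while Lemma~\ref{lem:upper-small} shows that it requires $n=o(s)$. We do not know whether $n=o(s)$ suffices. Second, we have not determined the lattice constant in general when $2e>n$. In particular, we do not know whether it can exceed the value obtained from the best binary linear code.

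\appendices
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:distance}}
\begin{IEEEproof}
We must show that $\vx$ is a difference $\vu-\vv$ of two elements of $V(n,e,s)$ exactly when $d_s(\vx,\Zero)\le2e$. Both conditions fail if $\|\vx\|_\infty>2s$, so assume otherwise. Suppose that $\vx$ has $M$ entries of absolute value greater than $s$, and $N$ other nonzero entries.

An entry of the first kind requires both $\vu[i]$ and $\vv[i]$ to be nonzero, and can be realized in that way. An entry of the second kind requires at least one of them to be nonzero, and can be realized by either one alone. Hence a representation exists if and only if $M+\lceil N/2\rceil\le e$, that is, $d_s(\vx,\Zero)=N+2M\le2e$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:continuous}}
\begin{IEEEproof}
Let $0<\tau<\tau'<1$ and $n'=\lfloor\tau n/\tau'\rfloor$, so that $\lceil\tau'n'\rceil\le\lceil\tau n\rceil$. Splitting a binary code according to its last $n-n'$ entries gives
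$$A(n,\lceil\tau n\rceil)\le2^{n-n'}A(n',\lceil\tau'n'\rceil).$$
Since $R$ is nonnegative and nonincreasing, it follows that $R(\tau')\le R(\tau)\le R(\tau')+1-\tau/\tau'$. This proves continuity.
\end{IEEEproof}

\end{document}
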